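# The Price of Posterior-Based Filtering under Latent Difficulty

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A crowd-powered filtering strategy is compact if it stops according to just two numbers: the posterior probability that the item passes, and the number of answers so far. With infinite worker classes and equally difficult items, this restriction costs nothing. We determine its worst-case cost when items have latent difficulty, the posterior is exact, and the error may grow by a factor $1+\varepsilon$. For arbitrary error rates, the expected number of questions grows by a factor of exactly $1+1/\varepsilon$. Now suppose that each worker class has a YES rate separating passing items from failing ones, as happens when no error rate exceeds $1/2$. Over such crowds, the worst-case factor drops to $\Theta(\log^2(1/\varepsilon)/\log\log(1/\varepsilon))$. The strategy attaining this bound chooses at random between two decision tables, and assumes no cap on questions per item.

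## 1. INTRODUCTION

In crowd-powered filtering, error-prone workers are asked whether an item satisfies a predicate, and a strategy decides when to stop asking. The optimal strategy can be found by linear programming [10], but its state space grows exponentially with the number of worker abilities.

Parameswaran et al. [9] therefore introduced the *posterior-based representation*. A state is a pair $(p,c)$, where $p$ is the posterior probability that the item passes and $c$ counts the answers. They proved that this loses nothing for infinite worker classes. They also proposed it for items with *latent difficulty*, but gave no guarantee for that case.

Difficulty changes what the answers tell us. They bear on the label, and also on whether further answers are worth buying. Two items in the same state may differ greatly in the second respect. We ask how much it can cost to ignore this difference.

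At equal error the loss is unbounded, so we allow the error to grow by a factor $1+\varepsilon$. The best applicable bound we know comes from the supermartingale stopping method of Ma and Tzamos [8], which yields a cost factor $1+1/\varepsilon$. Whether it can be improved depends on the crowd:

- *General crowds:* Difficulty may affect error rates arbitrarily. Workers can then reveal that an item is solvable without revealing anything about its label.
- *Separated crowds:* Each class says YES at or above some rate on all passing items, and at or below that rate on all failing items. We show that evidence about difficulty can then be converted into evidence about the label.

**Contributions:** The paper is organized as follows.

- For general crowds, we show that $1+1/\varepsilon$ is exactly optimal, even for strategies tailored to the instance (Section 3).
- For separated crowds, we achieve $O(\log^2(1/\varepsilon)/\log\log(1/\varepsilon))$, using two tables and no per-item cap. The bound does not depend on the selectivity, the target error, or the numbers of classes and difficulty levels (Sections 4.1–4.3).
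- We prove a matching lower bound for separated crowds (Section 4.4).
- We discuss other aspects and limitations (Section 5), and related work (Section 6).

## 2. PRELIMINARIES

**Items and Workers:** An item has a hidden *type* $\theta$, drawn from a known finite distribution. The type fixes both the difficulty and the label $V\in\{0,1\}$. We call it *passing* if $V=1$ and *failing* otherwise.

Each question goes to a worker whose class $w$ is drawn independently from a known finite distribution, and is observed. Given $\theta$, answers are independent, and class $w$ says YES with known probability $y(\theta,w)$. This combines the infinite worker classes and the latent difficulty of [9], allowing any interaction between them.

The crowd is *separated* if each class has a rational $y_w\in(0,1)$ with $y(\theta,w)\ge y_w$ for all passing types and $y(\theta,w)\le y_w$ for all failing types. If no error rate exceeds $1/2$, we may take $y_w=1/2$.

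**Strategies:** An unrestricted strategy $\mathcal F$ sees the whole answer record and may toss coins. It asks $T$ questions and outputs Pass (1) or Fail (0). Its cost is $C=\mathbb E T<\infty$ and its error probability is $\tau$. We write $P_\theta,C_\theta,\tau_\theta$ for probability, cost and error given $\theta$.

A *table* assigns a stopping probability to each state $(p,c)$, where $p$ is the exact posterior. On stopping it outputs the more likely label, which minimizes the error. A *posterior-based strategy* draws a table at random before the first question and then follows it.

**Problem 1 (Price).** *For a family of crowds, find the infimum of the factors $\kappa$ with the following property: whenever some strategy has cost $C$ and error $\tau$, some posterior-based strategy has cost at most $\kappa C$ and error at most $(1+\varepsilon)\tau$.*

**Basic Facts:** Let $p_c$ be the posterior after $c$ answers. The risk $r_c=\min(p_c,1-p_c)$ is a minimum of martingales, and hence a bounded supermartingale. If an event $B$ and a guess $d$ are known at a stopping time $S$, then
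$$\mathbb E[r_S;B]\le\Pr[d\ne V,\ B].\tag{1}$$

We use Hoeffding's inequality and the following Chernoff bounds for a sum $X$ of independent variables in $[0,h]$:

- If $\mathbb EX\le\mu$, then $\Pr[X\ge2\mu]\le e^{-\mu/(3h)}$.
- If $\mathbb EX\ge\mu$, then $\Pr[X\le\mu/2]\le e^{-\mu/(8h)}$.
- If $X$ is binomial and $\mathbb EX\le\mu$, then $\Pr[X\ge x]\le(e\mu/x)^x$.

## 3. GENERAL CROWDS

### 3.1 A Universal Table

Stopping at a rate inversely proportional to the current loss is an idea of Ma and Tzamos [8]. We need a version with forced stops.

Fix $\lambda>0$ and a set of *forced* states. The *$\lambda$-table* stops at forced states, and elsewhere stops with probability $1/(1+\lambda r_c)$. Let $R$ be the first count at which the answer sequence reaches a forced state.

**Lemma 3.1 (Comparison).** *Let $S$ be any stopping time that does not use the table's coins. Put $U=\min(S,R)$, and suppose $\mathbb EU<\infty$. The $\lambda$-table satisfies*
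$$\text{cost}\le\mathbb EU+\lambda\,\mathbb E[r_S;S<R],\qquad \text{error}\le\mathbb E r_U+\mathbb EU/\lambda .$$

*Proof.* Let $T'$ be the table's stopping time. At an unforced state with risk $r$, it pays for a question with probability $\lambda r/(1+\lambda r)$, and it incurs expected error $r/(1+\lambda r)\le1/\lambda$. Summing over counts gives
$$\mathbb ET'=\lambda\,\mathbb E[r_{T'};T'<R],\qquad \mathbb E[r_{T'};T'<U]\le\mathbb EU/\lambda .$$
Optional stopping gives $\mathbb E[r_{T'};U\le T'<R]\le\mathbb E[r_S;S<R]$ and $\mathbb E[r_{T'};T'\ge U]\le\mathbb Er_U$. Both claims follow. □

Take no forced states, $S=T$ and $\lambda=C/(\varepsilon\tau)$. (If $C=0$, stop at once. If $\tau=0$, stop when $r_c=0$.) This gives the following bound, for which we claim no novelty.

**Theorem 3.2 (Universal Bound).** *For every crowd and $\varepsilon>0$, the price is at most $1+1/\varepsilon$.*

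### 3.2 Error Rates Just Above One Half

Two worker classes already force a price of this order.

**Proposition 3.3 (Two Classes).** *Let $0<\gamma<1/2$ and $0<\varepsilon<1/4$. Crowds with error rates at most $1/2+\gamma$ have price at least $1/(6\varepsilon)$.*

*Proof.* Let $V$ be a fair bit. Independently, the item is solvable with probability $4\varepsilon$, and hopeless otherwise. Experts have frequency $1/n$. They are correct on solvable items and toss a fair coin on hopeless ones. Other workers say YES with probability $1/2+\gamma$ on solvable items and $1/2-\gamma$ on hopeless ones.

An unrestricted strategy guesses the difficulty from $\lceil\sqrt n\rceil$ answers, and waits for an expert if the item looks solvable. As $n\to\infty$, it has $C=(4\varepsilon+o(1))n$ and $\tau=1/2-2\varepsilon+o(1)$.

The posterior equals $1/2$ until an expert answers. So a posterior-based strategy hears an expert with a probability $x$ that does not depend on the type. Its cost is at least $xn$, and its error is at least $1/2-2\varepsilon x$. For large $n$, error at most $(1+\varepsilon)\tau$ forces $x\ge3/4$. □

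### 3.3 The Exact Price

**Intuition:** A hopeless item climbs through a random subset of many posterior levels. Each level is also occupied by solvable items. A table can remove hopeless items only by abandoning solvable ones, and it cannot tell which levels a given hopeless item will visit.

**Construction:** Fix a small $\gamma>0$ and put $N=\lceil\gamma^{-3}\rceil$. For large $\Lambda$, let $q_i=\Lambda^{i-N-1}$ for $0\le i\le N$. Each item has a *route*, consisting of a flag and a set $I\subseteq\{1,\dots,N\}$. Routes are drawn in proportion to the following weights:

- With weight $1$, the item is *hopeless*, and $I$ contains each index independently with probability $\gamma$.
- With weight $\sigma_i=\varepsilon\gamma e^{-i\gamma^2}$, it is *solvable* and $I=\{i\}$.

Let $q_*=1$ for solvable items and $q_*=1/2$ for hopeless ones. For each $i\in\{0\}\cup I$, draw an independent bit $B_i$ with mean $q_i/q_{i'}$. Here $i'$ is the next index of $I$, or $*$ if there is none. Set all other $B_i$ to $1$. If every bit is $1$, let $V=1$ with probability $q_*$. Otherwise let $V=0$. Thus $\Pr[V=1]=q_0$ on every route.

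Class $i$ always answers $B_i$. It has frequency $1/d_i$, where $d_0=\sqrt\Lambda$ and $d_i=\gamma\Lambda^{i+1}$ for $i\ge1$. The remaining frequency is shared equally by *tag* classes, each of which answers one bit of the route's name.

With $W$ the total weight, we measure cost in units of $\Lambda/W$ and error in units of $q_0/W$. We first let $\Lambda\to\infty$.

**The Unrestricted Strategy:** Wait for all tags, and output Fail if the item is hopeless. Otherwise learn $B_0$, and if $B_0=1$, learn $B_i$. Since $(q_0/q_i)d_i=\gamma\Lambda$, this gives
$$\tau=1,\qquad C=\gamma\textstyle\sum_i\sigma_i+o(1).$$

**Tables:** No state is visited twice, so every posterior-based strategy is a mixture of deterministic tables. Fix one such table. All $o(1)$ terms below are uniform in this choice.

Let $A_0$ be the first time class $0$ answers, and $A_i$ the first time after $A_{i-1}$ that class $i$ answers. The variables $E_i=(A_i-A_{i-1})/d_i$ are independent of each other and of $A_0$, and $\mathbb EA_{i-1}/d_i=o(1)$.

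With probability $1-o(1)$, all tags answer before $A_0$ and each $A_i$ is the first answer of class $i$. In that case, an item with $i\in I$ reaches posterior $q_i$ with probability $q_0/q_i$, and stays there until $A_i$. Discarding the other class sequences changes our bounds by $o(1)$, because the $E_i$ have bounded second moments.

Let $u_i$ be the first count at least $A_0$ at which the table stops at posterior $q_i$ (possibly $\infty$). Put $x_i=(u_i-A_0)/d_i$ and $f_i=\Pr[E_i>x_i\mid A_0]$. If the table stops at posterior $q_0$ before $A_0$, put $x_i=0$ and $f_i=1$ instead. Waiting times are geometric, so $\mathbb E[\min(x_i,E_i)\mid A_0]=1-f_i$.

Suppose the table does not stop before $A_0$. The events $\{u_i<A_i\}$ and $\{x_i<E_i\}$ then differ with probability $o(1)$. A solvable item at level $i$ is stopped there if $u_i<A_i$, and a hopeless item is stopped there only if $u_i<A_i$. Either item, on reaching level $i$, pays for at least $\min(u_i,A_i)-A_{i-1}$ questions in $(A_{i-1},A_i]$. Hopeless items contribute error at least $1$ under any strategy.

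Write $F=\sum_i\sigma_if_i$ and $z_i=\prod_{l<i}(1-\gamma f_l)$. Whether or not the table stops before $A_0$, we obtain
$$\text{error}\ge1+\mathbb EF-o(1),$$
$$\text{cost}\ge\mathbb E\Big[\gamma\sum_i\sigma_i(1-f_i)+\gamma^2\sum_i(1-f_i)z_i\Big]-o(1).$$

By telescoping, $\sum_i\gamma f_iz_i\le1$. The inequality $e^x\ge1+x$ gives
$$z_i\ge e^{-i\gamma^2}\Big(1+i\gamma^2-\frac{\gamma}{1-\gamma}\sum_{l<i}f_l\Big).$$
We also have $\gamma^2\sum_{i>l}e^{-i\gamma^2}\le e^{-l\gamma^2}$. Now let $\gamma\to0$. Then $\gamma\sum_i\sigma_i\to\varepsilon$ and $\gamma^2\sum_ie^{-i\gamma^2}(1+i\gamma^2)\to2$, so
$$\text{cost}\ge\varepsilon+2-\Big(\gamma+\frac1{\varepsilon(1-\gamma)}\Big)\mathbb EF-o(1).$$

These bounds are linear, so they hold for mixtures. Error at most $1+\varepsilon$ forces $\mathbb EF\le\varepsilon+o(1)$, and hence cost at least $1+\varepsilon-o(1)$. Since $C=\varepsilon+o(1)$, we have:

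**Theorem 3.4 (General Crowds).** *For every $\varepsilon>0$, the price over all crowds is exactly $1+1/\varepsilon$.*

**Discussion:** The table in Theorem 3.2 ignores $c$, so in the worst case the count is worth nothing. The case $\varepsilon=1$ also shows that the best ratio for the objective $\text{cost}+\lambda\cdot\text{error}$ is exactly $2$. Rules that remember past posteriors achieve $e/(e-1)$ for that objective [8].

## 4. SEPARATED CROWDS

**Theorem 4.1 (Separated Crowds).** *As $\varepsilon\to0$, the price over separated crowds is*
$$\Theta\!\left(\frac{\log^2(1/\varepsilon)}{\log\log(1/\varepsilon)}\right).$$
*A random choice between two tables attains the upper bound.*

**Solution Intuition:** Imagine a *neutral* item, on which class $w$ says YES with probability $y_w$. Let $Q$ be the law of its answers. We show that any test that tells an item from the neutral one can be rearranged into a test of the item's label.

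The items worth abandoning are therefore those that look neutral. We abandon them at a random time scale, derived from the behavior of $\mathcal F$ under $Q$. The $\lambda$-table deals with all other items.

### 4.1 Sorting a Stopping Time

**Lemma 4.2 (Sorting).** *Let the crowd be separated, let $S$ be a stopping time with values in $\{0,\dots,n\}\cup\{\infty\}$, and let $v\in\{0,1\}$. There is a randomized stopping time $S^v$ with values in the same set such that, for all $t\le n$,*

- *$P_\theta(S^v\le t)\ge P_\theta(S\le t)$ for every type with label $v$;*
- *$P_\theta(S^v\le t)\le\min\{P_\theta(S\le t),\,Q(S\le t)\}$ for every other type.*

*Proof.* Take $v=1$, the other case being symmetric. Let $D$ be a common denominator of the $y_w$. Refine each answer to a symbol in $\{1,\dots,D\}$: a YES from class $w$ becomes uniform on the top $Dy_w$ symbols, and a NO becomes uniform on the rest. Given the classes, the symbols are independent. Their probabilities are uniform under $Q$, nondecreasing under passing types, and nonincreasing under failing types.

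Fix the classes and the coins of $S$, and view $S$ as a function on $\{1,\dots,D\}^n$. On every line parallel to axis $i$, sort its values into nonincreasing order. The set $\{S\le t\}$ now meets each line in a top segment of unchanged size. Its probability is therefore unchanged under $Q$, no smaller under passing types, and no larger under failing types.

This set still depends only on the first $t$ classes and symbols. Indeed, for $i>t$ it is unchanged, and for $i\le t$ the segment sizes depend only on those data. So the result is a stopping time.

Sweep through the axes repeatedly. Every change increases the bounded integer $\sum_{t\le n}\sum_{x:S(x)\le t}\sum_ix_i$. After a bounded number of sweeps, all sets $\{S\le t\}$ are therefore increasing. An increasing set is no more likely under a failing type than under $Q$. □

The lemma also applies to an event determined by $n$ answers: let $S=n$ on the event and $S=\infty$ elsewhere. We call this *sorting the event toward $v$*.

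### 4.2 Certificates, Alarms and Guesses

**Reductions:** Fix $\mathcal F$. It suffices to achieve error $(1+O(\varepsilon))\tau$, since we can then rescale $\varepsilon$. A table can copy the probability with which $\mathcal F$ stops at count $0$, so we may condition on $T\ge1$. The case $\tau=0$ was handled in Section 3.1. If $\tau>0$, cutting $T$ off at a large count multiplies the error by at most $1+\varepsilon$.

So assume that $T$ is bounded, $T\ge1$ and $\tau>0$. By exchanging the two labels and the two answers if necessary, also assume $Q(\mathcal F\text{ outputs Fail})\ge1/2$.

**Scales:** Let $A$ be a large absolute integer, and let $\varepsilon$ be sufficiently small. Put
$$J=\lceil\log_2(1/\varepsilon)\rceil,\qquad M=\sqrt J,\qquad K=AJ,\qquad k=\lceil AJ/\ln J\rceil .$$
Let $\rho_j=2^{-j}$ for $0\le j<J$ and $\rho_J=\rho_{J-1}$, so that $\sum_{j=1}^J\rho_j=1$.

For $0\le j\le J$, let $t_j$ be the least integer with $Q(T>t_j)\le\rho_j/M$. A *$j$-run* executes $\mathcal F$ on fresh answers, and is aborted if it needs more than $t_j$ of them. Define
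$$\mu_j=\mathbb E_Q\min(T,t_j),\quad m_j=256k/\rho_j,\quad L_j=\lceil m_j\mu_j\rceil+Kt_j,\quad N_j=8L_j .$$
If $t<t_j$, then $\rho_j<M\,Q(T>t)$. Summing over $t$, and using $\sum_{j\ge l}\rho_j\le2\rho_l$, gives
$$\sum_{j=1}^{i}\rho_jt_j\le2M\mu_i .\tag{2}$$

The objects constructed next appear only in the analysis. The tables never compute them.

**Lemma 4.3 (Certificates).** *There are stopping times $S^0,S^1$ such that $P_\theta(S^v<\infty)\le\varepsilon^2$ whenever $\theta$ has label $1-v$, and the numbers $\Gamma_j=C+\mathbb E\min(S^V,N_j)$ satisfy*
$$\sum_{j=1}^J\rho_j\Gamma_j=O(J^2/\ln J)\,C .$$

*Proof.* Let $u_i=\lceil t_i/\mu_i\rceil$, which is $O(M/\rho_i)$ by (2). For $1\le i\le J$ and $\ell\ge1$, divide the answer sequence into consecutive $i$-runs. Say that $(i,\ell)$ *fires* at the end of the first $\ell Ku_i$ runs if they used at most $\ell Ku_i\mu_i/2$ answers. Under $Q$, this has probability at most $e^{-\ell K/8}$.

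Let $S$ be the first firing time, or $\infty$ if nothing fires by $N_J$. Then $Q(S<\infty)\le\varepsilon^2$. Sort $S$ toward each label to obtain $S^0$ and $S^1$. It remains to bound $\sum_j\rho_j\mathbb E_\theta\min(S,N_j)$ for each $\theta$.

Let $i\ge1$ be the least index with $\mu_i\ge4C_\theta$, or $J+1$ if there is none. By (2),
$$\sum_{1\le j<i}\rho_jN_j=O(Jk+KM)\,C_\theta .$$
If $i\le J$, then under $P_\theta$ the pair $(i,\ell)$ fails to fire with probability at most $e^{-\ell K/12}$. So the expected number of $i$-runs before one fires is $O(Ku_i)$. By Wald's identity, they use $O(KMC_\theta/\rho_i)$ answers in expectation. The scales $j\ge i$ thus contribute $O(KMC_\theta)$. Finally, $Jk+KM=O(J^2/\ln J)$. □

Call a passing type *easy* if $\tau_\theta\le1/16$, and *hard* otherwise. Hard types have total probability at most $16\tau$. A hard type is *exposed at scale $j$* if, for some $0\le i\le j$,
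$$P_\theta(T>t_i)\ge\rho_i/128\qquad\text{or}\qquad m_i\,\mathbb E_\theta\min(T,t_i)\ge4L_i .$$

**Lemma 4.4 (Alarms).** *For $1\le j\le J$ and $\ell\ge1$, there are events $G_{j,\ell}$, determined by $\ell N_j$ answers and auxiliary coins, such that:*

1. *for failing types, $P_\theta(G_{j,\ell})\le\varepsilon^{2\ell}$;*
2. *for easy types, $P_\theta(\overline{G_{j,\ell}})\le\tau_\theta\,\varepsilon^{2\ell}$;*
3. *for types exposed at scale $j$, $\sum_\ell P_\theta(\overline{G_{j,\ell}})\le1/32$.*

*In particular, $\Pr[V=1,\overline{G_{j,\ell}}]\le16\tau$.*

*Proof.* Let $H$ be the union of the following events:

- Fewer than $\ell K/4$ of the first $\ell K$ $0$-runs output Fail.
- For some $i\le j$, the first $\ell m_i$ $i$-runs need more than $2\ell L_i$ answers.
- For some $i\le j$, at least $\ell k$ of the first $\ell m_i$ $i$-runs are aborted.

The union is determined by $\ell N_j$ answers. Under $Q$, the first event has probability $e^{-\Omega(\ell K)}$. For each $i$, the other two have probabilities at most $e^{-\ell K/3}$ and $(256e/M)^{\ell k}$. Since $k\ln M\ge AJ/2$, we get $Q(H)\le\varepsilon^{2\ell}$.

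An easy type avoids the first event with probability at most
$$(4e\tau_\theta)^{\ell K/4}\le16\tau_\theta(e/4)^{\ell K/4}\le\tau_\theta\varepsilon^{2\ell}.$$
An exposed type avoids $H$ with probability at most $\max(e^{-\ell K/2},e^{-\ell k/4})$. Sorting $H$ toward $1$ gives $G_{j,\ell}$. □

The next lemma reproduces the error of $\mathcal F$ from a random number of answers chosen in advance.

**Lemma 4.5 (Guesses).** *There are guesses $d_j\in\{0,1\}$, determined by $N_j$ answers and auxiliary coins, such that*
$$\sum_{j=1}^J\rho_j\Pr\big[d_j\ne V,\text{ and }G_{j,\ell}\text{ fails for some }\ell\big]\le(1+O(\varepsilon))\tau .$$

*Proof.* Write $a_0=P_\theta(\text{Pass},\,T\le t_0)$ and $a_j=P_\theta(\text{Pass},\,t_{j-1}<T\le t_j)$. We estimate $a_0+a_j/\rho_j$.

Let $\hat a$ be the fraction of the first $K$ $0$-runs that output Pass. Among the first $m_j$ $j$-runs, let $X$ count those that output Pass after more than $t_{j-1}$ answers. Let $X'=X$ if these runs fit in $N_j$ answers, and $X'=0$ otherwise. Let $B$ be the event $\{X'\ge8k\}$ sorted toward $1$. Set $d_j=1$ with probability $\min(1,\hat a+\omega)$, where
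$$\omega=\frac{\min(X',8k)+\mathbf 1_B}{256k}.$$
We prove the required bound for each type separately.

*Failing types.* We have $\mathbb E_QX\le512k/M$, so $Q(X\ge8k)\le\varepsilon^2$. Also $P_\theta(X\ge2)\le(m_ja_j)^2$. By Lemma 4.2, $P_\theta(B)$ is at most both bounds, and hence at most $\varepsilon m_ja_j$. Therefore $P_\theta(d_j=1)\le a_0+(1+\varepsilon)a_j/\rho_j$. Averaging over $j$ gives at most $(1+\varepsilon)\tau_\theta$.

*Easy types.* Lemma 4.4 bounds the probability that some alarm fails by $\tau_\theta$.

*Hard types.* First suppose that $\theta$ is not exposed at scale $j$. Then $a_j<\rho_j/64$, so $\mathbb E_\theta X<4k$. A binomial variable satisfies $\Pr[X\ge x+1]\le\frac{\mathbb EX}{x+1}\Pr[X\ge x]$. Hence
$$\mathbb E_\theta(X-8k)_+\le P_\theta(X\ge8k),$$
and the term $\mathbf 1_B$ compensates for the cap at $8k$.

The runs fail to fit with probability at most $e^{-K}$. Also $\omega\le3/64$ and $a_0<15/16$, so $\hat a+\omega>1$ with probability $e^{-\Omega(K)}$. Therefore
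$$P_\theta(d_j=0)\le1-a_0-a_j/\rho_j+O(\varepsilon).\tag{3}$$

Let $s\ge1$ be the first scale at which $\theta$ is exposed, or $J+1$ if there is none. If $s=1$, Lemma 4.4 gives the bound $1/32<\tau_\theta$. Otherwise, use (3) for $j<s$ and Lemma 4.4 for $j\ge s$. Since $1-\sum_{0\le j<s}a_j\le\tau_\theta+P_\theta(T>t_{s-1})$, the weighted sum is at most
$$\tau_\theta+P_\theta(T>t_{s-1})-\Big(1-a_0-\frac1{32}\Big)\sum_{j\ge s}\rho_j+O(\varepsilon).$$
If $s\le J$, the second term is below $\rho_s/64$, while the subtracted term exceeds $\rho_s/32$. If $s=J+1$, the second term is $O(\varepsilon)$. As $\tau_\theta>1/16$, the sum is at most $(1+O(\varepsilon))\tau_\theta$. □

### 4.3 The Tables

Fix $1\le j\le J$, and drop it from $N_j$, $\Gamma_j$ and $G_{j,\ell}$. Group the answers into *rounds* of four. Put
$$b=\max(\Gamma/N,\tau),\qquad \varphi_\ell=(\tau/b)\,\varepsilon^{-\ell},\qquad\lambda=\Gamma/(\varepsilon\tau).$$
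Table $j$ is the $\lambda$-table that is forced to stop at the end of round $\ell N$, for $\ell\ge1$, whenever
$$\min\{1,\ p/(1-p)\}\le\varphi_\ell .$$
Thus it uses a threshold on the odds that rises geometrically until it becomes a deadline.

**The Comparison Time:** Deal each round among four streams. These are independent given $\theta$, and use independent coins.

- Stream 1 runs $\mathcal F$ once, with length $T$ and output $d$.
- Streams 2 and 3 determine $S^0$ and $S^1$.
- Stream 4 determines the alarms and $d_j$.

We now measure time in rounds. Let $S$ be the first round at which one of the following holds:

(i) Stream 1 has finished, and $S^d$ has occurred.

(ii) Stream 1 has finished with $d=1$, the round is at least $N$, and $G_1$ holds.

(iii) $\Gamma/\tau\le N$, the round is at least $\Gamma/\tau$, and $S^0$ or $S^1$ has occurred.

Let $R$ be the forced stopping round, and $U=\min(S,R)$. By Markov's inequality,
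$$\Pr[d\ne V\ \text{ or }\ T\ge t\ \text{ or }\ S^V\ge t]\le\tau+\Gamma/t\qquad(0<t\le N).\tag{4}$$
The event in (4) contains $\{S\ge t\}$. Given $\theta$, it is independent of $S^{1-V}$ and of stream 4. Taking $t=N$ gives
$$\Pr[V=0,\ S\ge N,\ G_\ell]\le2b\,\varepsilon^{2\ell}.\tag{5}$$

**Risk at $S$:** In cases (i) and (ii), guess $d$. A mistake requires $d\ne V$ together with a false certificate or alarm, which has probability at most $2\tau\varepsilon^2$. In case (iii), guess the label of a certificate that has occurred. By (4) with $t=\Gamma/\tau$, this errs with probability at most $2\tau\varepsilon^2$. So (1) gives
$$\mathbb E[r_S;S<R]\le4\tau\varepsilon^2.\tag{6}$$

**Risk at $R$:** A forced stop at round $\ell N$ has $r\le\varphi_\ell(1-p)$. By (5), such stops with $R\le S$ and $G_\ell$ true contribute risk at most $2b\varphi_\ell\varepsilon^{2\ell}=2\tau\varepsilon^\ell$. When $G_\ell$ is false, apply (1) with the guess $d_j$. Summing over $\ell$,
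$$\mathbb E[r_R;R\le S]\le O(\varepsilon\tau)+\Pr[d_j\ne V,\text{ and some }G_\ell\text{ fails}].\tag{7}$$

**Expected Length:** By (i) and (iii),
$$\min(S,N)\le T+\min(S^V,N)+\mathbf 1_{d\ne V}(\Gamma/\tau+1).$$
The right side has mean at most $3\Gamma$.

We can have $U>\ell N$ only if $\varphi_\ell<1$. There are at most $\ln(b/\tau)$ such $\ell$, and there are none unless $b=\Gamma/N$. For such $\ell$, the event $U>\ell N$ implies one of four things:

- $T>\ell N$.
- $V=1$, and either $d=0$ or $G_1$ fails. This has probability at most $17\tau$.
- $V=0$, $S\ge N$ and $G_\ell$ holds. This is bounded by (5).
- $V=0$, $G_\ell$ fails, and the odds at round $\ell N$ exceed $\varphi_\ell$. This has probability at most $\Pr[V=1,\overline{G_\ell}]/\varphi_\ell\le16b\,\varepsilon^\ell$.

Multiply by $N$, sum over $\ell$, and use $\tau\ln(b/\tau)\le b$. The rounds after $N$ contribute at most $C+O(bN)=O(\Gamma)$. Hence $\mathbb EU=O(\Gamma)$.

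**Combining the Tables:** By Lemma 3.1 and (6), table $j$ has cost $O(\Gamma_j)$. Its error is at most the right side of (7) plus $O(\varepsilon\tau)$.

Choose table $j$ with probability $\rho_j$. Lemma 4.3 bounds the cost by $O(J^2/\ln J)\,C$, and Lemma 4.5 bounds the error by $(1+O(\varepsilon))\tau$. Each point of a polygon is dominated in both coordinates by a point on an edge, so two of the tables suffice. This proves the upper bound in Theorem 4.1. □

### 4.4 A Matching Lower Bound

**Intuition:** An unrestricted strategy can watch for $J$ kinds of rare expert at once, and pursue whichever one says YES. We hide the resulting small moves of the posterior among identical moves made by nearly useless workers. A table must then wait blindly for about $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ answers from one expert class, and it must pay separately for each time scale.

**Construction:** We reset the notation. Let $J=\lfloor\frac1{30}\log_2(1/\varepsilon)\rfloor$, let $M$ be $2$ or $J$, and put
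$$K=\lceil2J/\log_2M\rceil,\qquad R=2^{20J},\qquad n_j=KR2^j/4 .$$
There is one failing type $o$, of weight $1$. The passing types are $h$, of weight $1/4$, and $g_1,\dots,g_J$, where $g_j$ has weight $\varepsilon2^j/4$.

Expert class $j$ has frequency $1/(R2^j)$. It always says YES on $g_j$, and says YES with probability $1/M$ on every other type.

The remaining frequency is shared equally by $D=(16^J+1)^2$ *masking* classes. A masking class with parameter $\beta$ tosses a fair coin on passing types, and says NO with probability $(1+\beta)/2$ on $o$. Its YES and NO multiply the posterior odds by $1/(1-\beta)$ and $1/(1+\beta)$.

For each pair of integers $0\le Y,Y'\le16^J$, choose one masking class so that one of its answers multiplies the odds by $(1+\varepsilon Y')/(1+\varepsilon Y)$. Every $\beta$ is at most $\varepsilon16^J$. The crowd is separated, and for $M=2$ no error rate exceeds $1/2$.

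**The Unrestricted Strategy:** Take $R$ answers. For each expert class that said YES, continue until it says NO or gives $\lceil2\log_2(1/\varepsilon)\rceil$ further YES answers. Output Pass if some class does the latter.

On $o$ and $h$, pursuing class $j$ costs at most $(2^{-j}/M)\cdot2R2^j$ in expectation. On $g_j$, the strategy pays an additional $O(JR)$, but these types have negligible weight. So $C=O(R(1+J/M))$.

The strategy passes $g_j$ with probability at least $2^{-j-1}$, and passes $o$ with probability at most $J\varepsilon^2$. Measure errors in unnormalized weight, and let $E_0\le1/2$ be the error of always outputting Fail. Then
$$(1+\varepsilon)\tau\le E_0-\varepsilon J/8+O(\varepsilon).$$

**What a Table Must Achieve:** Take a posterior-based strategy with stopping time $T'$ and error at most $(1+\varepsilon)\tau$. Let $\pi_o,\pi_h,\pi_j$ be its Pass probabilities on $o,h,g_j$. We show that $\mathbb E_oT'=\Omega(JKR)$, so we may assume $\mathbb E_oT'\le JKR$.

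By Wald's identity, the relative entropy of its transcript under $o$, with respect to its transcript under $h$, is at most $JKR(\varepsilon16^J)^2=o(\varepsilon)$. This quantity bounds $(\sqrt{\pi_h}-\sqrt{\pi_o})^2$, so $\pi_h\le2\pi_o+o(\varepsilon)$. The error equals $E_0+\pi_o-\pi_h/4-\frac\varepsilon4\sum_j2^j\pi_j$. Therefore
$$\sum_j2^j\pi_j\ge J/2-O(1).\tag{8}$$

**Masking:** The odds equal $(1+\varepsilon Y)/4$ times the product of the masking factors, where $Y=\sum_j2^jY_j$. Here $Y_j=M^x$ if expert class $j$ has answered $x$ times, always with YES, and $Y_j=0$ otherwise.

Let $t^*$ be the first time some expert class has given $K$ answers, all YES. Up to and including $t^*$, the value $Y$ is an integer at most $16^J$. Replace each expert answer up to $t^*$ by a masking answer with the same effect on the odds. Replace later expert answers by a fixed masking answer. The modified sequence has the same posteriors as the original through time $t^*$.

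Under any type, and given any past, each of the $2D$ possible modified answers has probability $(1\pm O(2^{-12J}))/(2D)$. So the first $n_J$ modified answers have relative entropy $O(J2^{-3J})$ with respect to uniform answers. Also, an expert class that does not match the type triggers $t^*$ with probability at most $M^{-K}\le4^{-J}$.

By Pinsker's inequality, some $\xi=O(\sqrt J\,2^{-3J/2})$ bounds both the total variation distance from uniform and $JM^{-K}$. Note that $n_J\xi=o(R)$ and $2^J\xi=o(1)$.

Let $\sigma(t)$ be the probability that the strategy asks more than $t$ questions when given uniform masking answers. Put $\Sigma=\sum_{t<n_J}\sigma(t)$. For $t\le n_J$,
$$P_o(T'>t)\ge\sigma(t)-2\xi,\qquad P_{g_j}(T'>t,\ t^*>t)\le\sigma(t)+\xi .$$
The first inequality gives $\Sigma\le\mathbb E_oT'+o(R)$.

**Counting Passes:** Before $t^*$ and within $n_J$ answers, the odds stay below $1$. So passing $g_j$ requires one of three events:

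- Both $T'$ and $t^*$ exceed $n_j$. This has probability at most $\sigma(n_j)+\xi$.
- A class other than $j$ triggers $t^*$. This has probability at most $\xi$.
- Class $j$ triggers $t^*\le\min(T',n_j)$.

In the third case, class $j$ first answers at some step $t+1\le n_j$ with $T'>t$ and $t^*>t$. This has probability at most $(\Sigma+o(R))/(R2^j)$. It must then answer $K-1$ more times in the next $n_j$ steps, when only $K/4$ answers are expected. This has conditional probability $e^{-\Omega(K)}$.

Since $\sigma$ is nonincreasing, $\sum_jn_j\sigma(n_j)\le2\Sigma$. Hence
$$\sum_j2^j\pi_j\le\frac{8\Sigma}{KR}+Je^{-\Omega(K)}\frac{\Sigma}{R}+o(1)\le\frac{9\,\mathbb E_oT'}{KR}+o(1).$$
With (8), this gives $\mathbb E_oT'=\Omega(JKR)$. Type $o$ has probability at least $1/2$, so the price is $\Omega\big(JK/(1+J/M)\big)$.

Taking $M=J$ gives $\Omega(J^2/\log J)$, which completes the proof of Theorem 4.1. □

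Taking $M=2$ instead, we have:

**Corollary 4.6 (Error Rates at Most One Half).** *For crowds with no error rate above $1/2$, the price as $\varepsilon\to0$ is $\Omega(\log(1/\varepsilon))$ and $O(\log^2(1/\varepsilon)/\log\log(1/\varepsilon))$.*

## 5. OTHER ASPECTS

Table 1 collects the results. We have not closed the gap in its second row.

| Crowd | Price at error $(1+\varepsilon)\tau$ |
|---|---|
| No latent difficulty [9] | $1$ |
| Error rates at most $1/2$ | between $\Omega(\log\frac1\varepsilon)$ and $O(\log^2\frac1\varepsilon/\log\log\frac1\varepsilon)$ |
| Separated | $\Theta(\log^2\frac1\varepsilon/\log\log\frac1\varepsilon)$ |
| Error rates at most $1/2+\gamma$, any $\gamma>0$ | $\Theta(1/\varepsilon)$ |
| General | exactly $1+1/\varepsilon$ |

*Table 1: The price of posterior-based strategies with infinite worker classes. Asymptotics are for $\varepsilon\to0$.*

**Posterior History:** The proofs of Proposition 3.3 and Section 4.4 use only that the strategy sees the sequence of posteriors. So the order in Theorem 4.1 does not improve if every past posterior is remembered.

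**Discretization:** The lower bounds cover any table indexed by a rounding of the true posterior. They do not address rules that update an inexact posterior recursively. The upper bounds assume the exact posterior, which can be computed by keeping one weight per type.

**Budgets:** Theorem 3.2 preserves a per-item cap $m$: make the states with $c=m$ forced. The tables in Theorem 4.1 may exceed the cap of $\mathcal F$. Their parameters are derived from $\mathcal F$, and we make no claim about the time needed to find them.

## 6. RELATED WORK

**Filtering Strategies:** CrowdScreen [10] and Groz et al. [5] treat identical workers. Li et al. [7] combine stopping with worker selection for two simple hypotheses. The closest work is [9], whose optimality theorem for worker classes assumes equally difficult items. Corollary 4.6 shows that no constant-factor version of that theorem holds at equal error under latent difficulty.

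**Task Difficulty:** Dai et al. [2] model difficulty in decision-theoretic controllers. Khetan and Oh [6] obtain near-minimax adaptive budgets in a model that combines worker skill with task difficulty. Our benchmark is instead the best strategy for each individual instance.

**Sequential Testing:** For two simple hypotheses, posterior thresholds are optimal [13]. Time-dependent thresholds suffice in one-parameter exponential families [12], and in a Gaussian model with unknown difficulty [3]. In those settings one statistic and the clock determine the future, which is no longer true here. Thresholds that move linearly in log-odds go back to Anderson [1].

**Competitive Stopping:** Ma and Tzamos [8] prove ratios $2$ and $e/(e-1)$ for stopping a supermartingale, and Section 3.1 follows their approach. Theorem 3.4 shows that their better ratio is out of reach from $(p,c)$ alone. Theorem 4.1 improves the resulting $1/\varepsilon$ trade-off exponentially for separated crowds.

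**Techniques:** Lemma 4.2 adapts the standard shifting operation, used for example in monotonicity testing [4], to stopping times. The random scale in Lemma 4.5 follows randomized multilevel estimation [11].

## 7. CONCLUSIONS

Under latent difficulty, the posterior and the count no longer suffice for optimal filtering. In general, an error allowance of $1+\varepsilon$ costs a factor of exactly $1+1/\varepsilon$. For separated crowds without a per-item cap, two simple tables reduce this factor to the optimal order $\log^2(1/\varepsilon)/\log\log(1/\varepsilon)$. Two questions remain open: the exact order when all error rates are at most $1/2$, and whether the separated bound holds with the per-item cap unchanged.
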